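# Identifiability in Robust PCA Without Clean Blocks, and Explicit Rigid Matrices at Small Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus methods for robust PCA search for a block of at least $r\times r$ uncorrupted entries, where $r$ is the rank. In an $n\times n$ matrix, a fraction $O(\log n)/r$ of errors can destroy every such block. This paper shows that, at small ranks, the low-rank component remains identifiable beyond this point.

Let $n$ be large and $\log^3 n\le r\le \exp((\log n)^{1/3})$. Suppose that every $r\times r$ submatrix of the low-rank component is invertible, and that at most a quarter of each row and column is corrupted. We prove that the decomposition is unique up to a fraction $c(\log n/\log^2 r)^{8/7}/r$ of arbitrary errors. This exceeds the limit for clean blocks whenever $\log r=o((\log n)^{1/16})$. Uniqueness can fail at a fraction $O(\log^2 n)/r$.

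The proof rests on a power saving toward a conjecture of Lovett. If a real matrix has rank at most $r$ and a fraction at most $m/r$ of nonzero entries, with $m$ between a large constant and $\sqrt r$, then it has an all-zero submatrix of relative size $\exp(-O(m^{7/8}\log^2 r))$. It follows that, for the ranks above, the matrix $((i+j)^{2r-1})$ has rigidity $\Omega\big((n^2/r)(\log n/\log^2 r)^{8/7}\big)$ at rank $r$. When $\log r=o((\log n)^{1/16})$, this improves on the classical explicit bound $\Omega((n^2/r)\log(n/r))$. We do not give an efficient recovery algorithm.

## 1 Introduction

Robust principal component analysis (PCA) aims to split a data matrix $M$ into a matrix $L$ of rank $r$ and a sparse matrix $S$ of gross errors. Convex programs achieve this when $L$ is incoherent [2–4]. For arbitrarily located errors, their standard guarantees allow a fraction of order $1/r$ of each row and column to be corrupted, and less as the coherence grows.

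Pimentel-Alarcón and Nowak [1] proposed to replace incoherence with general position. Following RANSAC [5], their method R2PCA samples small blocks of $M$ until it finds uncorrupted ones, and assembles $L$ from them. Their analysis allows a fraction of about $1/(2r)$ of errors in each row.

Any approach of this kind has a limit. Corrupt each entry of an $n\times n$ matrix independently with probability $3\log n/r$. The expected number of clean $r\times r$ blocks is then at most $n^{2r}e^{-3r\log n}=n^{-r}$. This raises a basic question: *does general position still determine $L$ once the clean blocks are gone?*

The same limit appears in complexity theory. The *rigidity* of a matrix at rank $r$ is the least number of entries that must change to bring its rank down to $r$ [6]; see [3, 7] for its connection with robust PCA. Friedman [8] and Shokrollahi, Spielman and Stemann [9] gave explicit matrices of rigidity $\Omega((n^2/r)\log(n/r))$. The proof in [9] finds a minor that the changes leave untouched. Stronger bounds are known for matrices with algebraic entries of huge degree [10], random Toeplitz matrices [11], and constructions that use an NP oracle [12, 13]. To our knowledge, no better bound was known for matrices computable in polynomial time, at the ranks considered here.

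Lovett [14] identified a way past this bound. He conjectured that a real matrix of rank $r$ with a fraction $m/r$ of nonzero entries has an all-zero submatrix of relative size $\exp(-O(\sqrt m))$, and he observed that this would give more rigid explicit matrices. Elementary sampling gives an exponent linear in $m$. Singer and Sudan [15] studied related questions as point–hyperplane incidence problems. Hunter, Milojević, Sudakov and Tomon [16] proved a bound of the conjectured form for nonnegative integer matrices with small average entry. Such restrictions are unavailable in robust PCA and in rigidity, where errors have arbitrary signs and magnitudes.

In this paper we obtain the exponent $m^{7/8}\log^2 r$ for all real matrices, provided that $m$ lies between a large constant and $\sqrt r$. For a range of small ranks, this answers the question above affirmatively and improves the explicit rigidity bound.

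**Organization of the paper.** Section 2 states the model and the results. Section 3 explains the main idea, and Section 4 discusses the assumptions. The proofs are in Appendices A–C.

## 2 Model and Main Results

Let $M=L+S$ be a real $d\times n$ matrix. Given a parameter $m$, we assume the following.

- **A1.** $L$ has rank $r$, and every $r\times r$ submatrix of $L$ is invertible.
- **A2.** At most a fraction $m/r$ of the entries of $S$ are nonzero, and at most a quarter of the entries of each row and each column of $S$ are nonzero.

The locations and values of the errors may be chosen with full knowledge of $L$. Throughout, logarithms are natural unless indicated, and $m_0,c,C,C'$ are positive absolute constants. A *block* is a submatrix on any nonempty sets of rows and columns.

**Theorem 1.** *Let $m_0\le m\le\sqrt r/12$ and*
$$\min\{d,n\}\ \ge\ \exp\big(C'm^{7/8}\log^2 r\big).$$
*If A1 and A2 hold, then $L$ is the only matrix $L'$ of rank at most $r$ for which $M-L'$ satisfies A2.*

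For example, let $d=n$ be large, and let $r$ lie between $\log^3n$ and any fixed power of $\log n$. Then Theorem 1 allows a fraction $(\log n)^{8/7-o(1)}/r$ of errors.

The difference of two competing solutions is both sparse and of low rank. Theorem 1 comes from the following property of such matrices, which is our main result.

**Theorem 2.** *Let $m_0\le m\le\sqrt r$. Let $E$ be a real matrix of rank at most $r$ in which at most a fraction $m/r$ of the entries are nonzero. Then $E$ has an all-zero block containing at least a fraction*
$$\exp\big(-Cm^{7/8}\log^2 r\big)$$
*of its entries.*

Combining Theorem 2 with Lovett's observation gives explicit rigid matrices.

**Theorem 3.** *Let $n$ be sufficiently large and $\log^3n\le r\le\exp((\log n)^{1/3})$. Define the $n\times n$ matrix $K$ by $K_{ij}=(i+j)^{2r-1}$. Every real or complex matrix of rank at most $r$ differs from $K$ in at least*
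$$c\,\frac{n^2}{r}\left(\frac{\log n}{\log^2 r}\right)^{8/7}$$
*entries.*

The matrix $K$ depends on $r$, and its entries are integers of $O(r\log n)$ bits. The bound exceeds $(n^2/r)\log(n/r)$ by an unbounded factor whenever $\log r=o((\log n)^{1/16})$. For polylogarithmic $r\ge\log^3n$, that factor is $(\log n)^{1/7-o(1)}$.

## 3 Main Idea

The difficulty in Theorem 2 is that the nonzero entries of $E$ may have unrelated magnitudes. A spectral argument sees only the largest ones, and removing these may simply expose another layer. We use exact elimination between columns to avoid working through the layers one by one. There are four steps.

1. **Pass to a regular block.** We restrict to a block whose density cannot be lowered cheaply. In it, the supports of different rows rarely have a large overlap, and the same holds for columns.
2. **Show that short combinations are concentrated.** We rescale the rows to bound their leverage scores. The two overlap bounds then force a typical combination of a few columns to put nearly all its squared norm on large entries.
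3. **Label the columns.** Each column receives a short label: a sample of rows, together with its zero pattern on them. Any sufficiently many independent columns with a common label have a combination that is *not* concentrated.
4. **Conclude.** Columns with a common label must therefore often be dependent. Hence many columns lie in the span of a few sparse ones, and these columns all vanish on a common set of rows.

Several ingredients have precedents. Step 1 is a density decrement, in the spirit of [17, 18]. The rescaling lemma is due to Cohen et al. [19], and plays the role of Forster's transform [20, 21]. Scaling was combined with overlap bounds in the theory of design matrices [22], and with clustering and restriction in work on locally correctable codes [23]. Step 2 uses the tensor-power argument behind Welch's bounds [24].

## 4 More about the Assumptions

A1 is a deterministic form of general position, and it allows the coherence to be arbitrarily close to its maximum. The model in [1] instead draws $L$ from an absolutely continuous distribution. This implies A1 almost surely, but it also allows one to discard any exceptional set of measure zero.

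The distinction matters. When $n$ is much larger than $r^3$, *almost every* $n\times n$ matrix of rank $r$ is identifiable under a small constant fraction of errors per row and column. This follows from the generic completion results in [25]. Such results say nothing about a given matrix, and the next proposition shows that they do not extend to all matrices in general position.

**Proposition 1.** *Let $n$ be sufficiently large, $b=\lceil3\log_2n\rceil$ and $4b^2\le r\le n/2$. There are two distinct $n\times n$ matrices satisfying A1 whose difference satisfies A2 with $m=b^2$.*

Thus, for polylogarithmic $r\ge\log^3n$, the largest fraction of errors for which A1 and A2 guarantee uniqueness lies between $(\log n)^{8/7-o(1)}/r$ and $O(\log^2n)/r$.

## 5 Conclusions

At small ranks, general position determines a low-rank matrix beyond the error rate at which clean blocks disappear. The same argument gives explicit rigidity beyond the untouched minor bound.

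Several questions remain open. Theorem 2 does not reach Lovett's exponent $1/2$, and it does not cover a constant density of nonzero entries. Theorem 3 is far from the parameters needed for Valiant's circuit lower bounds. Finally, we do not know how to find the decomposition in Theorem 1 efficiently.

## A Proof of Theorem 2

Put $\varepsilon=m/r$ and $k=m^{1/8}$. Since $m\le\sqrt r$, we have $\varepsilon^2\le1/r$ and $\varepsilon\le k^{-8}$. Define
$$T=\lceil3200k\rceil+1,\qquad \kappa=(40000\,T)^4,\qquad \beta=\frac1{400T},\qquad \eta=\frac{\beta}{8\kappa},$$
$$\Delta=\lceil16k/\eta\rceil,\qquad s=\lceil20\Delta\beta^{-1}\log(8r)\rceil,$$
$$p=2\lceil\log_2r\rceil,\qquad \omega=r^{-2p},\qquad \lambda=\frac{k}{2+\log(1/\omega)}.$$
Then $\eta=\Theta(k^{-5})$, $\Delta=O(k^6)$, $s=O(k^7\log r)$ and $m/\lambda=O(k^7\log^2r)$. By taking $m_0$ large, we may assume that
$$\eta\ge2\varepsilon,\qquad \Delta\le r,\qquad 2T\varepsilon\le\tfrac14,\qquad 4T\le r. \tag{1}$$

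### A.1 A regular block

Let $\chi_{ij}=1$ if $E_{ij}\ne0$, and $\chi_{ij}=0$ otherwise. The *density* of a block is the average of $\chi$ over it. Its *area* is the fraction of the entries of $E$ that it contains.

**Lemma 1.** *There is a block $A\times B$ of area at least $e^{-m/\lambda}$ with the following properties, where expectations refer to the uniform measures $\mu$ on $A$ and $\nu$ on $B$.*

*(a) Each row and each column of the block has density at most $2\varepsilon$.*

*(b) For every $f:B\to[0,1]$, all but a fraction $\omega$ of the rows $i\in A$ satisfy*
$$\mathbb E_j[f(j)\chi_{ij}]\le\varepsilon\,\mathbb Ef+k/r.$$
*The same holds with rows and columns exchanged.*

*Proof.* Choose $A\times B$ to minimize
$$r\cdot\text{density}+\lambda\log(1/\text{area}).$$
The full matrix has value at most $m$. So the chosen block has area at least $e^{-m/\lambda}$ and density $\varepsilon_0\le\varepsilon$. By minimality, every block $A'\times B'$ inside it has density at least
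$$\varepsilon_0-\frac\lambda r\log\frac1{\mu(A')\nu(B')}. \tag{2}$$

If $|A|>1$, deleting a row of density $\delta$ leaves density $\varepsilon_0-(\delta-\varepsilon_0)/(|A|-1)$. By (2),
$$\delta-\varepsilon_0\le\frac\lambda r(|A|-1)\log\frac{|A|}{|A|-1}\le\frac\lambda r.$$
If $|A|=1$, then $\delta=\varepsilon_0$. The same argument applies to columns. Since $\lambda\le m$, this proves (a).

For (b), suppose that the set $A'$ of violating rows has $\mu(A')\ge\omega$. Let $F\subseteq B$. Subtract the contribution of $B\setminus F$ from the bound $\varepsilon_0+\lambda/r$ on the row densities. Using (2) and $x\log(1/x)\le1$, we get
$$\mathbb E_{i\in A'}\mathbb E_j[1_F(j)\chi_{ij}]\le\varepsilon_0\nu(F)+\frac\lambda r\Big(2+\log\frac1\omega\Big)\le\varepsilon\nu(F)+\frac kr.$$
Integrating over the level sets $F=\{f>t\}$, $0\le t\le1$, contradicts the definition of $A'$. The statement for columns is symmetric. ∎

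From now on we work inside $A\times B$. Repeat each row $r$ times, so that $r$ divides $|A|$. This preserves (a) and (b), and a zero block after the repetition gives one of at least the same relative size before it. Write $\Omega_j\subseteq A$ for the support of column $j$.

### A.2 Rescaling the rows

The *leverage scores* of a matrix are the diagonal entries of the orthogonal projector onto its column space. We use the following result [19, Lemma 1]. For any matrix of rank at most $r$ and any $\gamma>0$, the rows can be multiplied by weights in $[0,1]$, at most $r/\gamma$ of which differ from $1$, so that all leverage scores become at most $\gamma$.

Apply this with $\gamma=2r/|A|$, and call the weights $\alpha_i$. At least half of them equal $1$. If the weighted matrix is zero, we are done. Otherwise, an orthonormal basis of its column space gives vectors $u_i,v_j$, in dimension at most $r$, such that
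$$\alpha_iE_{ij}=\langle u_i,v_j\rangle,\qquad \mathbb E_i\,u_iu_i^{\mathsf T}=I,\qquad \|u_i\|^2\le2r. \tag{3}$$
For $X\subseteq A$, define
$$\Sigma(X)=\mathbb E_i\big[1_X(i)\,u_iu_i^{\mathsf T}\big],\qquad \Sigma_j=\Sigma(\Omega_j),\qquad \ell_{ij}=\frac{u_i^{\mathsf T}\Sigma_ju_i}{2r}.$$
Notice that $0\preceq\Sigma(X)\preceq I$. Call column $j$ *good* if
$$\|\Sigma_j\|_F^2\le32k\qquad\text{and}\qquad\mu\{i:\ell_{ij}>\eta\}\le\Delta/r.$$

**Lemma 2.** *At least half of the columns are good.*

*Proof.* Fix $i$, and let $g(i')=\langle u_i,u_{i'}\rangle^2/(2r)$. By (3), $0\le g\le2r$ and $\mathbb Eg\le1$. Moreover, $\ell_{ij}=\mathbb E_{i'}[g(i')\chi_{i'j}]$. So for every $f:B\to[0,1]$, Lemma 1(b) gives
$$\mathbb E_j[f(j)\ell_{ij}]\le\varepsilon\,\mathbb Ef+k/r+2r\omega\le\varepsilon\,\mathbb Ef+2k/r. \tag{4}$$
Take $f(j)=\chi_{ij}$ and average over $i$. Then
$$\mathbb E_j\|\Sigma_j\|_F^2=2r\,\mathbb E_{i,j}[\chi_{ij}\ell_{ij}]\le2r(2\varepsilon^2+2k/r)\le8k.$$
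Next let $f(j)$ indicate that $\ell_{ij}>\eta$. Since $\eta\ge2\varepsilon$, (4) gives
$$\Pr_{i,j}(\ell_{ij}>\eta)\le\frac{4k}{\eta r}.$$
By Markov's inequality, each of the two conditions fails for at most a quarter of the columns. ∎

### A.3 Short combinations are concentrated

For a unit vector $z$, define
$$w_z(X)=z^{\mathsf T}\Sigma(X)z,\qquad H_z=\{i:\langle u_i,z\rangle^2\ge r/\kappa\}.$$
By (3), $w_z$ is a probability measure on $A$, and $\mu(H_z)\le\kappa/r$.

**Lemma 3.** *Let $\zeta=(j_1,\dots,j_T,z)$ be a random tuple taking finitely many values, where $z$ is a unit vector in the span of $v_{j_1},\dots,v_{j_T}$. Suppose that the law of each $j_t$ is pointwise at most $4\nu$. Then*
$$\mathbb E\,w_z(A\setminus H_z)<1/400.$$

*Proof.* Let $Z(i,\zeta)=\langle u_i,z\rangle$ and $U_\zeta=\bigcup_t\Omega_{j_t}$. Then $Z(i,\zeta)=0$ for $i\notin U_\zeta$. Put $\theta=12T^2/r$.

*Overlaps.* Fix a row $i'$, and define
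$$f_t(j)=\frac{\Pr(j_t=j,\ i'\in U_\zeta)}{4\nu(j)}\in[0,1].$$
By Lemma 1(a), $\Pr(i'\in U_\zeta)\le8T\varepsilon$, so $\mathbb Ef_t\le2T\varepsilon$. Apply Lemma 1(b) to each $f_t$. All but a fraction $T\omega$ of the rows $i$ then satisfy
$$\Pr_\zeta(i,i'\in U_\zeta)\le4T(2T\varepsilon^2+k/r)\le\theta. \tag{5}$$

Now fix a value $\zeta'$ of the tuple. Since $\mu(U_{\zeta'})\le2T\varepsilon$, all but a fraction $\omega$ of the columns $j$ satisfy $\mu(\Omega_j\cap U_{\zeta'})\le2T\varepsilon^2+k/r$. Hence, with probability at least $1-4T\omega$ over $\zeta$,
$$\mu(U_\zeta\cap U_{\zeta'})\le\theta. \tag{6}$$

*One level of magnitudes.* Fix $0<\tau\le\sqrt r$. Let $G(i,\zeta)$ be the sign of $Z(i,\zeta)$ if $\tau\le|Z(i,\zeta)|<2\tau$, and $0$ otherwise. Let $q=\Pr(G\ne0)$, with $i$ and $\zeta$ independent. Take a singular value decomposition
$$G(i,\zeta)=\sum_l\sigma_l\,\phi_l(i)\psi_l(\zeta),\qquad\sigma_1\ge\sigma_2\ge\cdots,$$
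where the $\phi_l$ and the $\psi_l$ are orthonormal under the respective probability measures. Define the vectors $x_i=(\sigma_l\phi_l(i))_l$ and $y_\zeta=(\sigma_l\psi_l(\zeta))_l$. Then
$$\langle x_i,x_{i'}\rangle=\mathbb E_\zeta\,G(i,\zeta)G(i',\zeta),\qquad\langle y_\zeta,y_{\zeta'}\rangle=\mathbb E_i\,G(i,\zeta)G(i,\zeta').$$
Both quantities are at most $1$ in absolute value. For independent arguments, (5) and (6) show that each exceeds $\theta$ in absolute value with probability at most $4T\omega\le r^{-p}\le\theta^p$. So each has $p$th moment at most $2\theta^p$.

Let $F(i,\zeta)=\langle x_i,y_\zeta\rangle$. By the Cauchy–Schwarz inequality,
$$\mathbb EF^p=\big\langle\mathbb E\,x_i^{\otimes p},\ \mathbb E\,y_\zeta^{\otimes p}\big\rangle\le\Big(\mathbb E\langle x_i,x_{i'}\rangle^p\;\mathbb E\langle y_\zeta,y_{\zeta'}\rangle^p\Big)^{1/2}\le2\theta^p.$$
Recall that $p$ is even and $2^{-p}\le r^{-2}$. Splitting according to whether $|F|\le2\theta$, we obtain
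$$\sum_l\sigma_l^3=\mathbb E[GF]\le2\theta q+\frac{\mathbb EF^p}{(2\theta)^{p-1}}\le2\theta\,(q+2r^{-2}). \tag{7}$$

On the other hand, $Z$ has rank at most $r$ and $\mathbb EZ^2=1$. Von Neumann's trace inequality and Hölder's inequality give
$$\tau q\le\mathbb E[GZ]\le\Big(\sum_{l\le r}\sigma_l^2\Big)^{1/2}\le r^{1/6}\Big(\sum_l\sigma_l^3\Big)^{1/3}. \tag{8}$$
If $q\ge r^{-2}$, then (7) and (8) imply $\tau^3q^2\le6\theta\sqrt r=72T^2/\sqrt r$. The contribution of this level to $\mathbb EZ^2$ is therefore at most
$$4\tau^2q\le34\,T\,(\tau/\sqrt r)^{1/2}. \tag{9}$$
If $q<r^{-2}$, then (9) holds directly, because $\tau\le\sqrt r$.

*Summing the levels.* Apply (9) with $\tau=2^{-h}\sqrt{r/\kappa}$ for $h=1,2,\dots$. These levels cover all values $0<|Z|<\sqrt{r/\kappa}$. Thus
$$\mathbb E\,w_z(A\setminus H_z)\le34\,T\kappa^{-1/4}\sum_{h\ge1}2^{-h/2}\le\frac{83}{40000}<\frac1{400}.\qquad∎$$

### A.4 Labels

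For each good column $j$, fix a set $D_j\supseteq\{i:\ell_{ij}>\eta\}$ with $\mu(D_j)=\Delta/r$.

A *label* is an element $Y=((i_a,b_a))_{a\le s}$ of $\mathcal Y=(A\times\{0,1\})^s$. It determines two matrices
$$P_Y=\frac{\Delta}{rs}\sum_{a:\,b_a=1}u_{i_a}u_{i_a}^{\mathsf T},\qquad N_Y=\frac{\Delta}{rs}\sum_{a:\,b_a=0}u_{i_a}u_{i_a}^{\mathsf T}.$$
We say that $Y$ *fits* the good column $j$ if $i_a\in D_j$ and $b_a=\chi_{i_aj}$ for all $a$, and
$$\Sigma(D_j\cap\Omega_j)\preceq2P_Y+\beta I,\qquad P_Y\preceq2\Sigma_j+\beta I,\qquad\Sigma(D_j\setminus\Omega_j)\preceq2N_Y+\beta I. \tag{10}$$

**Lemma 4.** *Let $j$ be good. Draw $i_1,\dots,i_s$ independently and uniformly from $D_j$, and set $b_a=\chi_{i_aj}$. The resulting label fits $j$ with probability at least $1/2$.*

*Proof.* We use the matrix Bernstein inequality [26]. If $X_a$ are independent, centered, symmetric matrices of dimension at most $r$, with $\|X_a\|\le R$ and $\|\sum_a\mathbb EX_a^2\|\le V$, then
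$$\Pr\Big(\Big\|\sum_aX_a\Big\|\ge t\Big)\le2r\exp\Big(-\frac{t^2/2}{V+Rt/3}\Big).$$

The mean of $P_Y$ is $Q=\Sigma(D_j\cap\Omega_j)$. Multiply each summand of $P_Y$ on both sides by $(Q+\beta I)^{-1/2}$. The resulting matrices are positive semidefinite, have norm at most $R=2\Delta/(s\beta)$, and have means summing to at most $I$. After centering them, we may therefore take $V=R$ and $t=1/2$. Except with probability $2re^{-1/(10R)}\le1/4$,
$$-\tfrac12(Q+\beta I)\preceq P_Y-Q\preceq\tfrac12(Q+\beta I).$$
Since $Q\preceq\Sigma_j$, this gives the first two inequalities in (10). The same argument applied to $N_Y$ gives the third. ∎

**Lemma 5.** *Suppose that one label fits the good columns $j_1,\dots,j_T$, and that $v_{j_1},\dots,v_{j_T}$ are linearly independent. Then their span contains a unit vector $z$ with $w_z(A\setminus H_z)>1/400$.*

*Proof.* Write $P,N$ for the matrices of the label. Abbreviate $D_{j_t},\Omega_{j_t},\Sigma_{j_t}$ to $D_t,\Omega_t,\Sigma_t$.

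By (10), the number of eigenvalues of $P$ above $1/4$ is at most the number of eigenvalues of $\Sigma_1$ above $1/10$. This is at most $100\|\Sigma_1\|_F^2\le3200k<T$. So the span contains a unit vector $z$ orthogonal to the corresponding eigenvectors of $P$. In particular, $z^{\mathsf T}Pz\le1/4$.

All $T$ columns vanish on the sampled rows with $b_a=0$, so $Nz=0$. Write $w=w_z$ and $H=H_z$. By (10),
$$w(D_t\setminus\Omega_t)\le\beta\quad\text{for all }t,\qquad w(D_1)\le\tfrac12+2\beta. \tag{11}$$

Suppose, for a contradiction, that $w(A\setminus H)\le1/400$. We will show that $w(H\setminus D_1)$ is small too.

Let $U=\bigcup_t\Omega_t$. Since $w(U)=1$ and $\Sigma(U)\preceq I$, we have $\Sigma(U)z=z$. It follows that
$$zz^{\mathsf T}\preceq\Sigma(U)\preceq\sum_t\Sigma_t.$$
So for each $i\in H$ there is a $t$ with $\ell_{ij_t}\ge1/(2\kappa T)>\eta$. In other words, $H\subseteq\bigcup_tD_t$. Setting $X=\bigcup_t(D_t\cap\Omega_t)$, we get from (11) that
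$$w(A\setminus X)\le\tfrac1{400}+T\beta=\tfrac1{200}. \tag{12}$$

Now let $W=H\setminus D_1$ and $g=\Sigma(W)z$, so that $\|g\|\le1$. Since $\mu(W)\le\kappa/r$ and $\ell_{ij_1}\le\eta$ on $W$,
$$g^{\mathsf T}\Sigma_1g\le\big\|\Sigma_1^{1/2}\Sigma(W)^{1/2}\big\|^2\le\operatorname{tr}\big(\Sigma_1\Sigma(W)\big)\le2\kappa\eta.$$
The common label transfers this bound to the other columns. Indeed, (10) gives $\Sigma(D_t\cap\Omega_t)\preceq4\Sigma_1+3\beta I$ for every $t$. Therefore
$$g^{\mathsf T}\Sigma(X)g\le T(8\kappa\eta+3\beta)=4T\beta=\tfrac1{100}. \tag{13}$$
By (12), (13) and the Cauchy–Schwarz inequality,
$$w(W)=z^{\mathsf T}g=z^{\mathsf T}\Sigma(X)g+z^{\mathsf T}\Sigma(A\setminus X)g\le\tfrac1{10}+\tfrac1{\sqrt{200}}<\tfrac15.$$
The sets $A\setminus H$, $W$ and $D_1$ cover $A$. Hence
$$1\le\tfrac1{400}+\tfrac15+\tfrac12+2\beta<1,$$
which is a contradiction. ∎

### A.5 Finding the zero block

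Draw a good column $j$ uniformly. Then draw $Y$ as in Lemma 4, conditioned on fitting $j$. Since $|D_j|\ge|A|/r$,
$$\Pr(Y\mid j)\le\frac{\Gamma}{|\mathcal Y|},\qquad\text{where }\Gamma=2(2r)^s. \tag{14}$$
Let $\nu_Y$ be the conditional law of $j$ given $Y$. Given $Y$, draw $j_1,\dots,j_T$ independently from $\nu_Y$. Then $Y$ fits every $j_t$. Unconditionally, each $j_t$ is uniform on the good columns, so by Lemma 2 its law is at most $2\nu$.

We claim that $v_{j_1},\dots,v_{j_T}$ are linearly dependent with probability at least $1/2$. If not, condition on their independence. The law of each $j_t$ is then at most $4\nu$. Choosing $z$ by Lemma 5 for each outcome contradicts Lemma 3. This proves the claim.

By symmetry, with probability at least $1/(2T)$,
$$v_{j_T}\in\mathcal V:=\operatorname{span}\{v_{j_1},\dots,v_{j_{T-1}}\}.$$
The labels with $\Pr(Y)<1/(4T|\mathcal Y|)$ have total probability at most $1/(4T)$. So we can fix $Y$ and $j_1,\dots,j_{T-1}$ such that
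$$\Pr(Y)\ge\frac1{4T|\mathcal Y|}\qquad\text{and}\qquad\nu_Y(B')\ge\frac1{4T},\quad\text{where }B'=\{j:v_j\in\mathcal V\}.$$
By (14) and Bayes' rule, $\nu_Y\le8T\Gamma\nu$. Thus $\nu(B')\ge1/(32T^2\Gamma)$.

Let $A'$ consist of the rows with $\alpha_i=1$ that lie outside $\Omega_{j_1}\cup\dots\cup\Omega_{j_{T-1}}$. By Lemma 1(a) and (1), $\mu(A')\ge1/2-2T\varepsilon\ge1/4$. For $i\in A'$, the vector $u_i$ is orthogonal to $\mathcal V$. By (3), $E$ vanishes on $A'\times B'$.

In the original matrix, this block has area at least
$$\frac{e^{-m/\lambda}}{128\,T^2\,\Gamma}=\exp\big(-O(k^7\log^2r)\big).$$
Since $k^7=m^{7/8}$, this proves Theorem 2. ∎

## B Proofs of Theorems 1 and 3

A block of area at least $\delta$ contains at least a fraction $\delta$ of the rows and at least a fraction $\delta$ of the columns. We use Theorem 2 in this form.

**Proof of Theorem 1.** Let $L'$ have rank at most $r$, and suppose that $M-L'$ satisfies A2. Then $E=L-L'$ has rank at most $2r$ and density at most $2m/r$. At most half of each of its rows and columns is nonzero.

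Suppose that $E_{ij}\ne0$. Keep only the rows on which column $j$ of $E$ vanishes, and the columns on which row $i$ of $E$ vanishes. This leaves at least half of the rows and half of the columns. The remaining matrix therefore has density at most $16m/(2r)$.

Since $16m\le\sqrt{2r}$, Theorem 2 applies with parameters $2r$ and $16m$. For $C'$ large enough, it gives sets $I,J$ of size $r$, among the remaining rows and columns, with $E_{I,J}=0$.

Thus $L$ and $L'$ agree on $(I\cup\{i\})\times(J\cup\{j\})$, except at $(i,j)$. Both of these $(r+1)\times(r+1)$ submatrices are singular. Subtracting their determinants gives $E_{ij}\det L_{I,J}=0$, which contradicts A1. ∎

**Proof of Theorem 3.** By the binomial theorem,
$$K_{ij}=\sum_{a=0}^{2r-1}\binom{2r-1}{a}\,i^a\,j^{\,2r-1-a}.$$
So $K$ has rank at most $2r$. Each of its $2r\times2r$ submatrices is a product of two invertible Vandermonde matrices with an invertible antidiagonal matrix between them. Hence each is invertible.

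Let $m=c_1(\log n/\log^2r)^{8/7}$, where $c_1$ is a small absolute constant. For large $n$, the assumptions on $r$ give $m_0\le m\le\sqrt r$. The choice of $c_1$ gives $Cm^{7/8}\log^2(6r)\le\frac12\log n$.

Suppose that a complex matrix $L$ of rank at most $r$ differs from $K$ in at most $n^2m/(6r)$ entries. Then $S=K-L$ has rank at most $3r$. For all but finitely many real $t$, the real matrix $\operatorname{Re}S+t\operatorname{Im}S$ has the same support as $S$. It is a linear combination of $S$ and its conjugate, so its rank is at most $6r$.

By Theorem 2, $S$ vanishes on a block with at least $\sqrt n\ge2r$ rows and columns. On this block $L$ equals $K$, so $L$ has rank at least $2r$. This contradiction proves the theorem with $c=c_1/6$. ∎

## C Proof of Proposition 1

The construction adapts the set-intersection example in [14]. We build two $n\times2r$ matrices $U,V$. Choose the support of each row by drawing $b$ coordinates independently and uniformly. Fill all supports with algebraically independent real numbers. With probability tending to $1$, the following three statements hold.

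*Any $r$ rows of $U$ are independent, and likewise for $V$.* For $h\le r$, the probability that some $h$ rows of $U$ are supported inside some set of $h$ coordinates is at most
$$n^h(2r)^h2^{-bh}\le n^{-h}.$$
When this happens for no $h$, Hall's theorem matches any $r$ rows to distinct coordinates in their supports. The corresponding minor is nonzero by algebraic independence.

*Each row and column of $UV^{\mathsf T}$ has at most $b^2n/r\le n/4$ nonzero entries.* A nonzero entry requires two supports to meet. Given one support, the number of supports on the other side that meet it is dominated by a binomial variable with mean $b^2n/(2r)\ge b^2$. By Chernoff's bound, it exceeds twice this mean with probability at most $e^{-b^2/3}$. A union bound over the $2n$ supports gives the statement.

*The product $UV^{\mathsf T}$ is nonzero.* Except with probability $2re^{-b}$, the supports of $U$ cover every coordinate. Then some support of $U$ meets a support of $V$, and the corresponding entry is nonzero.

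Fix such $U$ and $V$. For an invertible $2r\times2r$ matrix $G$, write
$$UG=[U_1\ \ U_2],\qquad VG^{-\mathsf T}=[V_1\ \ V_2],$$
where each part has $r$ columns. Because any $r$ rows of $U$ or of $V$ are independent, each $r\times r$ minor of each part is a nonzero rational function of $G$. So we can choose $G$ to make all these minors nonzero.

Then $L=U_1V_1^{\mathsf T}$ and $L'=-U_2V_2^{\mathsf T}$ both satisfy A1. Their difference is $UV^{\mathsf T}$, which is nonzero and satisfies A2 with $m=b^2$. ∎

## References

[1] D. Pimentel-Alarcón and R. Nowak. Random consensus robust PCA. *AISTATS*, 2017; *Electronic Journal of Statistics*, 2017.

[2] E. Candès, X. Li, Y. Ma and J. Wright. Robust principal component analysis? *Journal of the ACM*, 2011.

[3] V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 2011.

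[4] D. Hsu, S. Kakade and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Transactions on Information Theory*, 2011.

[5] M. Fischler and R. Bolles. Random sample consensus. *Communications of the ACM*, 1981.

[6] L. Valiant. Graph-theoretic arguments in low-level complexity. *MFCS*, 1977.

[7] J. Tanner, A. Thompson and S. Vary. Matrix rigidity and the ill-posedness of robust PCA and matrix completion. arXiv:1811.05919.

[8] J. Friedman. A note on matrix rigidity. *Combinatorica*, 1993.

[9] M. A. Shokrollahi, D. Spielman and V. Stemann. A remark on matrix rigidity. *Information Processing Letters*, 1997.

[10] S. Lokam. Quadratic lower bounds on matrix rigidity. *TAMC*, 2006.

[11] O. Goldreich and A. Tal. Matrix rigidity of random Toeplitz matrices. *STOC*, 2016.

[12] J. Alman and L. Chen. Efficient construction of rigid matrices using an NP oracle. *FOCS*, 2019.

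[13] A. Bhangale, P. Harsha, O. Paradise and A. Tal. Rigid matrices from rectangular PCPs. *FOCS*, 2020.

[14] S. Lovett. Communication is bounded by root of rank. *Journal of the ACM*, 2016.

[15] N. Singer and M. Sudan. Point-hyperplane incidence geometry and the log-rank conjecture. *ACM Transactions on Computation Theory*, 2022.

[16] Z. Hunter, A. Milojević, B. Sudakov and I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. Preprint, 2024.

[17] B. Sudakov and I. Tomon. Matrix discrepancy and the log-rank conjecture. *Mathematical Programming*, 2024.

[18] Z. Kelley, S. Lovett and R. Meka. Explicit separations between randomized and deterministic number-on-forehead communication. *STOC*, 2024.

[19] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015; arXiv:1408.5099.

[20] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 2002.

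[21] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[22] B. Barak, Z. Dvir, A. Wigderson and A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *STOC*, 2011.

[23] Z. Dvir, S. Saraf and A. Wigderson. Breaking the quadratic barrier for 3-LCC's over the reals. *STOC*, 2014.

[24] L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 1974.

[25] D. Garamvölgyi, B. Jackson, T. Jordán and S. Villányi. Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.

[26] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
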